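# The Generic Order of Strict Pareto Minima in Convex Inequality-Constrained Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** After almost every linear perturbation, all local minima of a scalar locally Lipschitz problem are strict of order two. We determine what replaces this fact for convex problems with $p\ge2$ objectives and $n\ge2$ variables. Let $r=\min\{n,p\}$. For almost every linear perturbation of the objectives, every weak Pareto minimum is strict, with growth at least $t^{r+1}/\log^\beta(1/t)$ at small distances $t$, for each $\beta>1$. The same holds for local minimizers of weighted sums in nonconvex locally Lipschitz problems. The statement is false for $\beta=1$, even without constraints and for convex objectives of class $C^{r,\gamma}$ for every $\gamma<1$. For convex data of class $C^{r,1}$, the generic order drops to two at all weak Pareto minima that satisfy the Zangwill constraint qualification.

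**Keywords** Nonsmooth multiobjective optimization · Strict local Pareto minimum of order two · Linear perturbation · Zangwill constraint qualification

**Mathematics Subject Classification** 90C29 · 90C31 · 49J52 · 52A20

## 1 Introduction

Strict local Pareto minima of order two, defined by Jiménez [1], are the points that second-order optimality conditions are designed to recognize. Constantin [2] proved primal necessary conditions for them with locally Lipschitz data, under the second-order Zangwill constraint qualification of [3,4], and dual conditions with strictly differentiable data. Later results for $C^{1,1}$ data can be found in [5].

We ask whether such minima are to be expected at this low regularity. *If a random linear function is added to each objective, do all Pareto minima become strict of order two? If not, what order do they have?*

For one objective the answer is yes, and much more is known for smooth or semialgebraic data [6–8]. For several objectives, generic linear perturbations are studied in [9,10] for strongly convex problems, where order two is automatic. Generic well-posedness is studied in [11]. The closest result without smoothness is the theorem of Ewald, Larman and Rogers [12], extended by Zalgaller (see [13, Sect. 2.3]), that almost all shadow boundaries of a convex body are sharp. This corresponds to strictness, but it gives no order.

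Consider a convex problem with $p\ge2$ objectives and $n\ge2$ variables, and let $r=\min\{n,p\}$. We prove three results.

- For almost every perturbation, all weak Pareto minima have growth $t^{r+1}/\log^\beta(1/t)$ for every $\beta>1$. In particular, they are strict of every order $q>r+1$. No constraint qualification is needed.
- Growth $t^{r+1}/\log(1/t)$, and with it order $r+1$, can fail. It can fail for almost every perturbation with $C^{1,1}$ objectives, and for a non-null set of perturbations with objectives of class $C^{r,\gamma}$ for all $\gamma<1$.
- If the data are of class $C^{r,1}$, then for almost every perturbation all weak Pareto minima satisfying the Zangwill constraint qualification are strict of order two.

Thus the critical order does not improve gradually with smoothness. Under the constraint qualification, it stays at $r+1$ in all Hölder classes below $C^{r,1}$ and then falls to two.

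Section 2 fixes the notation. The three results are proved in Sects. 3, 4 and 5, respectively.

## 2 Preliminaries

### 2.1 About Linear Perturbations

We recall the known scalar argument (cf. [7]). Let $f$ be continuous on a compact set $Q$, and put $\varphi(\xi)=\max_{x\in Q}(\langle\xi,x\rangle-f(x))$. By Alexandrov's theorem, for almost every $\xi$ the maximizer $\bar x$ satisfies
$$\varphi(\xi+\eta)\le\varphi(\xi)+\langle\bar x,\eta\rangle+C\|\eta\|^2$$
for some $C>0$ and all small $\eta$. The choice $\eta=(x-\bar x)/(2C)$ shows that $f-\langle\xi,\cdot\rangle$ grows quadratically at $\bar x$.

With several objectives, this argument applies to each fixed weighted sum. However, the exceptional null set depends on the weights, and there are uncountably many weights. Our question concerns all of them at once.

### 2.2 Notations and Definitions

Throughout, $n,p\ge2$, $r=\min\{n,p\}$ and $K=\{1,\dots,p\}$. We consider the problem
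$$\text{Minimize } f(x)\ \text{ subject to }\ x\in D=\{x\in U: g_i(x)\le0,\ i=1,\dots,m\},\tag{P}$$
where $U\subseteq\mathbb R^n$ is open, $f:U\to\mathbb R^p$ is locally Lipschitz, and the $g_i:U\to\mathbb R$ are continuous. We call (P) *convex* if $U$ and all $f_k$, $g_i$ are convex.

For $A\in\mathbb R^{p\times n}$ with rows $a_k$, let $(P_A)$ be the problem with objective $f^A(x)=f(x)+Ax$. Let $\Lambda=\{\lambda\in\mathbb R^p_+:\sum_k\lambda_k=1\}$, and put
$$\Delta_A(x,\bar x)=\max_{k\in K}\big(f^A_k(x)-f^A_k(\bar x)\big),\qquad \psi_\beta(t)=\frac{t^{r+1}}{\log^\beta(1/t)}\quad(0<t<1).$$

**Definition 2.1** For problem $(P_A)$, a point $\bar x\in D$ is

(a) a *weak local Pareto minimum* if $\Delta_A(x,\bar x)\ge0$ for all $x\in D$ near $\bar x$;

(b) a *strict local Pareto minimum of order $q$* if there is $\alpha>0$ with $\Delta_A(x,\bar x)\ge\alpha\|x-\bar x\|^q$ for all $x\in D$ near $\bar x$;

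(c) a *supported local minimum* if it is a local minimizer of $\langle\lambda,f^A\rangle$ on $D$ for some $\lambda\in\Lambda$.

Condition (b) is equivalent to the definition in [1,2], because the distance from $\bar y$ to $y+\mathbb R^p_+$ is the norm of the positive part of $y-\bar y$. For convex problems, (a) and (c) are global properties, and they are equivalent by the separation theorem.

**Definition 2.2** Let the $g_i$ be of class $C^1$, let $\bar x\in D$, and let $I(\bar x)=\{i:g_i(\bar x)=0\}$. The *Zangwill constraint qualification* (ZCQ) holds at $\bar x$ if every $w$ with $\langle\nabla g_i(\bar x),w\rangle\le0$ for $i\in I(\bar x)$ is a limit of vectors $w'$ such that $\bar x+tw'\in D$ for all small $t>0$.

This is the condition (ZSCQ) of [2,4] in the single direction $v=0$. It holds at every feasible point if the constraints are affine, or if they are convex and satisfy Slater's condition.

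Norms are Euclidean, $|S|$ is the Lebesgue measure of $S$, $S^\circ$ is its polar set, and $e_1,e_2,\dots$ are the standard basis vectors. Hölder classes are understood locally. The letters $c,C$ denote positive constants that may change from line to line. For a convex function $\varphi$ with conjugate $\varphi^*$, we write
$$\varepsilon(\xi,z)=\varphi(\xi)+\varphi^*(z)-\langle\xi,z\rangle\ge0,\qquad \partial_h\varphi(\xi)=\{z:\varepsilon(\xi,z)\le h\}.$$

We use four known facts.

**(F1)** (Minkowski; see [13]) A convex body $S\subset\mathbb R^N$ with centroid $b$ satisfies $S-S\subseteq(N+1)(S-b)$. Hence $|S-S|\le(N+1)^N|S|$ for all compact convex $S$.

**(F2)** (John; see [13]) Let $E=-E\subset\mathbb R^N$ be nonempty, compact and convex. There are an orthonormal basis $(u_i)$ and numbers $\sigma_i\ge0$ such that $\sigma_iu_i/\sqrt N\in E$ and $|\langle w,u_i\rangle|\le\sigma_i$ for all $w\in E$. If $|E|>0$, then $c\le|E||E^\circ|\le C$, with constants depending only on $N$.

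**(F3)** [18, Theorem 9.7] Let $\nu$ be a finite Borel measure on $\mathbb R^r$ with compact support and $\iint\|\xi-\xi'\|^{-1}d\nu\,d\nu<\infty$. For almost every unit vector $v$, the image of $\nu$ under $\langle\cdot,v\rangle$ is absolutely continuous.

**(F4)** (Sard; Bates [19]) The critical values of a map from an open subset of $\mathbb R^{n+s}$ to $\mathbb R^n$ form a null set if $s=0$ and the map is $C^1$, or if $s\ge1$ and the map is $C^{s,1}$.

## 3 Generic Growth

This section contains the positive result for nonsmooth data.

**Theorem 3.1** *Let $\psi:\,]0,1[\,\to\,]0,\infty[$ be nondecreasing, with*
$$\sum_{j\ge1}2^{j(r+1)}\psi(2^{-j})<\infty.\tag{3.1}$$
*Then, for almost every $A$, every supported local minimum $\bar x$ of $(P_A)$ satisfies*
$$\Delta_A(x,\bar x)\ge\psi(\|x-\bar x\|)\quad\text{for all }x\in D\setminus\{\bar x\}\text{ near }\bar x.\tag{3.2}$$
*In particular, if (P) is convex, then for almost every $A$ all weak Pareto minima of $(P_A)$ satisfy (3.2) with $\psi=\psi_\beta$ for every $\beta>1$, and are strict of every order $q>r+1$.*

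The proof rests on three lemmas.

**Lemma 3.1** *Let $\varphi:\mathbb R^p\to\mathbb R$ be convex, with $\operatorname{dom}\varphi^*$ contained in a ball of radius $\rho$. Then, for $h>0$,*
$$\int_{\mathbb R^p}|\partial_h\varphi(\xi)|^2\,d\xi\le C(p)\,h^p\rho^p.$$

*Proof* The set $S(\xi)=\partial_h\varphi(\xi)$ is compact and convex. If $|S(\xi)|>0$, let $b(\xi)$ be its centroid and put $S'(\xi)=\frac12(S(\xi)+b(\xi))\subseteq S(\xi)$. Otherwise put $S'(\xi)=\emptyset$. The graph of $S$ is closed, so the graph of $S'$ is Borel.

Fix $z$, let $Y_z=\{\xi:z\in S'(\xi)\}$, and take $\xi,\xi'\in Y_z$. By (F1), $z+w\in S(\xi)$ whenever $w\in(S(\xi)-S(\xi))/(2p+2)$. For such $w$,
$$0\le\varepsilon(\xi',z+w)=\varepsilon(\xi',z)+\varepsilon(\xi,z+w)-\varepsilon(\xi,z)-\langle\xi'-\xi,w\rangle\le2h-\langle\xi'-\xi,w\rangle .$$
Thus $Y_z\subseteq\xi+Ch\,(S(\xi)-S(\xi))^\circ$. By (F2), $|Y_z|\,|S(\xi)|\le Ch^p$ for every $\xi\in Y_z$. Hence $\int_{Y_z}|S(\xi)|\,d\xi\le Ch^p$.

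Integrate this inequality over $z$ in the given ball. Since $|S'(\xi)|=2^{-p}|S(\xi)|$, Fubini's theorem gives the result. □

Put $d=p-1$ and $N=d+n$. For $B\in\mathbb R^{d\times n}$, define $T_B:\mathbb R^d\times\mathbb R^n\to\mathbb R^d$ by $T_B(u,x)=u+Bx$. For a compact convex set $E\subset\mathbb R^N$, let $V(E)$ be the largest volume of a projection of $E$ onto $p$ of the $N$ coordinates.

**Lemma 3.2** *Let $E=-E\subset\mathbb R^N$ be nonempty, compact and convex, and let $t,R>0$. Let $\mathcal M(E)$ be the set of matrices $B$ with $\|B\|\le2pR$ for which $E\cap\ker T_B$ contains a vector of norm at least $t$. Then*
$$\int_{\mathcal M(E)}|T_BE|\,dB\le C(n,p,R)\,V(E)^2\,t^{-p-1}.$$

*Proof* If $w_1,\dots,w_p\in E$, then $E\supseteq\operatorname{conv}\{\pm w_i\}$. So every $p\times p$ minor of $(w_1,\dots,w_p)$ is at most $p!\,V(E)$ in modulus. By the Cauchy–Binet formula, every linear map $T:\mathbb R^N\to\mathbb R^p$ satisfies
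$$|\det(Tw_1,\dots,Tw_p)|\le C\|T\|^pV(E).\tag{3.3}$$

We first bound the integrand. Let $B\in\mathcal M(E)$, and choose $w_p\in E\cap\ker T_B$ with $\|w_p\|\ge t$. Applying (3.3) to $T=(T_B,\langle w_p/\|w_p\|,\cdot\rangle)$ gives
$$|\det(T_Bw_1,\dots,T_Bw_d)|\le CV(E)/t\qquad(w_1,\dots,w_d\in E).$$
By Cramer's rule, $|T_BE|$ is at most $2^d$ times the largest of these determinants. Thus $|T_BE|\le CV(E)/t$.

It remains to prove that $|\mathcal M(E)|\le CV(E)t^{-p}$. Let $G=(G_1,G_2)$ be a standard Gaussian $d\times N$ matrix, with $G_1$ square. Then $\ker G=\ker T_B$ for $B=G_1^{-1}G_2$. Conditioning on $G_1$ near the identity shows that the density of this $B$ is bounded below on bounded sets. So it suffices to bound the probability that $Gw=0$ for some $w\in E$ with $\|w\|\ge t$.

Take $u_i,\sigma_i$ from (F2). By (3.3), the product of any $p$ of the $\sigma_i$, with distinct indices, is at most $CV(E)$. If $w$ is as above, then $|\langle w,u_l\rangle|\ge t/\sqrt N$ for some $l$. Hence $\sigma_l\ge t/\sqrt N$ and
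$$Gu_l\in\frac{\sqrt N}{t}\sum_{i\ne l}[-\sigma_i,\sigma_i]\,Gu_i .$$
The vectors $Gu_i$ are independent and standard Gaussian. So the probability of this inclusion is at most the expected volume of the zonotope on the right, which is at most
$$Ct^{-d}\sum_{\#I=d,\ l\notin I}\ \prod_{i\in I}\sigma_i\le Ct^{-d}\,V(E)/\sigma_l\le CV(E)t^{-p}.$$
Summing over the indices $l$ with $\sigma_l\ge t/\sqrt N$ completes the proof. □

**Lemma 3.3** *Let $Q\subset U$ be nonempty and compact, and suppose that $Q$ and $f(Q)$ have diameters at most $\rho$. Let $0<h\le\rho$ and $t,R>0$. Let $\mathcal B$ be the set of matrices $A$ with $\|A\|\le R$ for which there are $\lambda\in\Lambda$, a minimizer $\bar x$ of $\langle\lambda,f^A\rangle$ on $Q$, and $\hat x\in Q$ such that*
$$\|\hat x-\bar x\|\ge t,\qquad\Delta_A(\hat x,\bar x)\le h.$$
*Then $|\mathcal B|\le C(n,p,R)\,\rho^p\,h\,t^{-p-1}$.*

*Proof* The set $\mathcal B$ is compact. We replace $A$ by the pair $(a,B)$, where $a=a_p$ and $B$ has rows $a_k-a_p$, $k\le d$. This change of variables preserves measure.

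*Step 1: an auxiliary convex function.* Let
$$Z=\{(x,y):x\in Q,\ y\in f(x)+[0,(2+R)\rho]^p\}.$$
Put $u(y)=(y_k-y_p)_{k\le d}$. For $\xi=(\theta,\zeta)\in\mathbb R^d\times\mathbb R^n$, define
$$\varphi(\xi)=\max_{(x,y)\in Z}\big(-y_p-\langle\theta,u(y)\rangle-\langle\zeta,x\rangle\big),\qquad E_h(\xi)=\partial_h\varphi(\xi)-\partial_h\varphi(\xi).$$
The slopes of these affine functions lie in a ball of radius $C\rho$.

Let $A\in\mathcal B$, with associated $\lambda,\bar x,\hat x$. Put $\theta_0=(\lambda_1,\dots,\lambda_d)$ and $\xi_0=(\theta_0,a+B^T\theta_0)$. At $\xi_0$, the affine function indexed by $(x,y)$ equals $-\langle\lambda,y+Ax\rangle$. So the maximum is attained at $(\bar x,f(\bar x))$.

Let $\bar y=f(\bar x)+h(1,\dots,1)$. The points
$$(\bar x,f(\bar x)+he_k),\qquad(\bar x,\bar y),\qquad(\hat x,\bar y+A(\bar x-\hat x))$$
belong to $Z$. For the last one, this follows from $\Delta_A(\hat x,\bar x)\le h$ and the diameter bounds. All these points give values within $h$ of the maximum, so the corresponding slopes lie in $\partial_h\varphi(\xi_0)$. Taking differences, we obtain
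$$(he_k,0)\in E_h(\xi_0)\quad(k\le d),\qquad(-B(\hat x-\bar x),\hat x-\bar x)\in E_h(\xi_0).$$
Therefore $B\in\mathcal M(E_h(\xi_0))$. Also, $W=T_BE_h(\xi_0)$ is a symmetric convex body with $hW^\circ\subseteq[-1,1]^d$.

*Step 2: nearby weights.* Let $\tau\in hW^\circ$ and $\eta=(\tau,B^T\tau)$. Then $\langle\eta,w\rangle=\langle\tau,T_Bw\rangle\le h$ for all $w\in E_h(\xi_0)$. We claim that
$$E_h(\xi_0)\subseteq E_{3h}(\xi_0+\eta).\tag{3.4}$$

Fix $z_0\in\partial\varphi(\xi_0)$. If $H=\varepsilon(\xi_0,z)\in\,]h,\infty[$, convexity gives $z_0+(h/H)(z-z_0)\in\partial_h\varphi(\xi_0)$, and so $\langle\eta,z-z_0\rangle\le H$. It follows that $\langle\eta,z-z_0\rangle\le h+\varepsilon(\xi_0,z)$ for all $z$. Hence
$$\varphi(\xi_0+\eta)=\sup_z\big(\varphi(\xi_0)-\varepsilon(\xi_0,z)+\langle\eta,z\rangle\big)\le\varphi(\xi_0)+\langle\eta,z_0\rangle+h.$$
For $z\in\partial_h\varphi(\xi_0)$, we get $\varepsilon(\xi_0+\eta,z)\le\varepsilon(\xi_0,z)+\langle\eta,z_0-z\rangle+h\le3h$. This proves (3.4).

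*Step 3: integration.* Define the Borel function $\Phi(B,\xi)=|T_BE_{3h}(\xi)|$ if $B\in\mathcal M(E_{3h}(\xi))$, and $\Phi(B,\xi)=0$ otherwise. By (3.4) and (F2), every $(a,B)\in\mathcal B$ satisfies
$$\int_{[-1,2]^d}\Phi\big(B,(\theta,a+B^T\theta)\big)\,d\theta\ge|hW^\circ|\,|W|\ge ch^d.$$
Integrate over $\mathcal B$, substitute $\zeta=a+B^T\theta$ for $a$, and apply Lemma 3.2. This gives
$$h^d|\mathcal B|\le Ct^{-p-1}\int_{[-C,C]^N}V(E_{3h}(\xi))^2\,d\xi.$$

The projection of $\partial_{3h}\varphi(\xi)$ onto any $p$ coordinates is contained in the $3h$-subdifferential of $\varphi$ as a function of those coordinates alone. By (F1), Lemma 3.1 and Fubini's theorem, the last integral is at most $Ch^p\rho^p$. Since $p=d+1$, the lemma follows. □

*Proof of Theorem 3.1* Fix $R\in\mathbb N$ and a closed ball $\mathbb B\subset U$ with rational center and radius that meets $D$. The set $Q=D\cap\mathbb B$ is compact, and $f$ is Lipschitz on it.

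Put $h_j=\psi(2^{1-j})$. By (3.1), $h_j=o(2^{-j})$. Let $\mathcal B_j$ be defined as $\mathcal B$ in Lemma 3.3, with $t=2^{-j}$, $h=h_j$, and the additional requirement $\|\hat x-\bar x\|\le2^{1-j}$. We claim that, for large $j$,
$$|\mathcal B_j|\le C\,2^{j(r+1)}h_j.$$
If $p\le n$, this is Lemma 3.3. If $n<p$, cover $Q$ by at most $C2^{jn}$ balls of radius $2^{-j}$. Apply Lemma 3.3 to the intersection of $Q$ with each concentric closed ball of triple radius, taking $\rho=C2^{-j}$. Each application contributes at most $C2^jh_j$, and the claim follows.

By (3.1) and the Borel–Cantelli lemma, almost every $A$ belongs to only finitely many $\mathcal B_j$. This holds simultaneously for the countably many choices of $R$ and $\mathbb B$. Every supported local minimum minimizes a weighted sum on some $D\cap\mathbb B$ and lies in the interior of $\mathbb B$. Since $\psi$ is nondecreasing, (3.2) follows.

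For the last assertion, apply this to $\psi_\beta$ with $\beta=1+1/l$, $l\in\mathbb N$. □

**Remark 3.1** Lemma 3.1 plays the role that cap coverings play in [12] and in Bárány and Larman [14]. The pairing of a cap with a polar set through the volume product is also used in polytope approximation [15].

## 4 Sharpness

We now show that neither the power nor the logarithmic exponent in Theorem 3.1 can be improved. Call $A$ *degenerate* if $(P_A)$ has a weak Pareto minimum $\bar x$ with
$$\liminf_{x\to\bar x,\ x\in D\setminus\{\bar x\}}\frac{\Delta_A(x,\bar x)}{\psi_1(\|x-\bar x\|)}=0.$$
Such a point is not strict of order $r+1$, and in particular it is not strict of order two.

**Theorem 4.1** *For all $n,p\ge2$, there are convex problems (P) with $D=\mathbb R^n$ of each of the following kinds.*

*(a) The objectives are of class $C^{r,\gamma}$ for every $\gamma<1$, and the degenerate matrices in any neighborhood of $0$ form a non-null set.*

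*(b) The objectives are of class $C^{1,1}$, and almost every matrix is degenerate.*

For a differentiable convex function $F:\mathbb R^r\to\mathbb R$, put
$$\mathcal R_F(x,z)=F(x+z)-F(x)-\langle\nabla F(x),z\rangle.$$
We say that $F$ is *flat at $x$ in the unit direction $v$* if $\liminf_{t\to0^+}\mathcal R_F(x,tv)/\psi_1(t)=0$. Let $\Omega=[0,1]^r$, and let $\Omega(v)$ be the set of points of $\Omega$ at which $F$ is flat in the direction $v$.

We need a function that is flat at many points although its gradients are well spread out. We build it from ridge functions whose direction turns slowly as the scale decreases.

**Lemma 4.1** *There is a convex function $F:\mathbb R^r\to\mathbb R$, of class $C^{r,\gamma}$ for all $\gamma<1$ and with $F^*$ finite, such that $|\Omega(v)|\ge1/2$ for every unit vector $v$ and*
$$\int_\Omega\int_\Omega\frac{dx\,dy}{\|\nabla F(x)-\nabla F(y)\|}<\infty.\tag{4.1}$$

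*Proof* *Step 1: construction.* Choose an integer $j_0\ge16$ and $\kappa\in\,]0,1/2]$ with
$$4(r+1)\Big(\sum_{l\ge j_0}l^{-2}+2\kappa\sum_{s\ge0}2^{-s}(1+s)^4\Big)\le\frac12.\tag{4.2}$$
For $j\ge j_0$, put
$$L_j=j\log j\,\log\log j,\qquad\delta_j=\frac1{j\sqrt{\log\log j}},\qquad h_j=\delta_j2^{-j(r+1)}.$$
Then $1\le L_l/L_j\le(l/j)^3$ for $l\ge j$, and
$$\sum_j\frac1{L_j}=\infty,\qquad j\delta_j\to0,\qquad\sum_j\frac{\log L_j}{\delta_jL_j^2}<\infty.\tag{4.3}$$

Let $\vartheta_j=\sum_{l=j_0}^j1/L_l$ and $\omega_j=(\cos\vartheta_j,\sin\vartheta_j,0,\dots,0)\in\mathbb R^r$. With $e_0=0$, put
$$w_{j,i}=2^j(L_j\omega_j+e_i),\qquad i=0,\dots,r.$$

Fix a smooth function $\chi\ge0$ with support in $[-1,1]$ and integral one. Define convex functions $\phi_j:\mathbb R\to\mathbb R$ by
$$\phi_j(0)=\phi_j'(0)=0,\qquad\phi_j''(s)=\sum_{l\in\mathbb Z}j^2\chi(j^2(s-l)).$$
Then $\phi_j''(s)=0$ when $\operatorname{dist}(s,\mathbb Z)>j^{-2}$. Since $\phi_j'(s+1)=\phi_j'(s)+1$, we also have
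$$\lfloor|s-s'|\rfloor\le|\phi_j'(s)-\phi_j'(s')|\le|s-s'|+1.\tag{4.4}$$

For coefficients $\eta_{j,i}\in[1,2]$, to be chosen in Step 3, let
$$F(x)=\sum_{j\ge j_0}h_j\sum_{i=0}^r\eta_{j,i}\,\phi_j(\langle w_{j,i},x\rangle).$$
The $j$th term vanishes at $0$ together with its gradient. For $2\le s\le r+1$, its derivatives of order $s$ are bounded by $Cj^C2^{-j(r+1-s)}$. By interpolation, the $\gamma$-Hölder seminorms of its derivatives of order $r$ are at most $Cj^C2^{-j(1-\gamma)}$. Hence $F$ is convex and of class $C^{r,\gamma}$ for all $\gamma<1$.

All terms are nonnegative, $\phi_{j_0}(s)\ge s^2/2-|s|$, and the vectors $w_{j_0,i}$ span $\mathbb R^r$. So $F$ grows superlinearly, and $F^*$ is finite.

*Step 2: flatness.* Fix a unit vector $v$. The function $\vartheta\mapsto v_1\cos\vartheta+v_2\sin\vartheta$ is 1-Lipschitz and has arbitrarily large zeros. Since $\vartheta_j\to\infty$, there are infinitely many $j$ with $|\langle\omega_j,v\rangle|\le1/L_j$. For such $j$ and all $l\ge j_0$,
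$$L_l|\langle\omega_l,v\rangle|\le\frac{L_l\,(1+|l-j|)}{L_{\min\{j,l\}}}\le(1+|l-j|)^4.$$
With $z_j=\kappa2^{-j}v$, this gives
$$|\langle w_{l,i},z_j\rangle|\le2\kappa\,2^{l-j}(1+|l-j|)^4.\tag{4.5}$$

Let $\Omega_j$ be the set of $x\in\Omega$ such that
$$\operatorname{dist}(\langle w_{l,i},x\rangle,\mathbb Z)>l^{-2}+2\kappa\,2^{l-j}(1+j-l)^4\qquad(j_0\le l\le j,\ 0\le i\le r).$$
Each $w_{l,i}$ has a coordinate of modulus at least one. Integrating first in that coordinate shows that
$$|\{x\in\Omega:\operatorname{dist}(\langle w_{l,i},x\rangle,\mathbb Z)\le s\}|\le4s\qquad(s>0).$$
By (4.2), $|\Omega_j|\ge1/2$.

Let $x\in\Omega_j$. By (4.5), all terms of $F$ with $l\le j$ are affine on the segment $[x,x+z_j]$. For the remaining terms, (4.4) and (4.5) give
$$\mathcal R_F(x,z_j)\le Ch_j\sum_{s\ge1}2^{-(r+1)s}\,4^s(1+s)^8\le Ch_j,$$
because $r\ge2$. By (4.3), $h_j/\psi_1(\kappa2^{-j})\to0$. So every point that lies in infinitely many of the sets $\Omega_j$ belongs to $\Omega(v)$. Hence $|\Omega(v)|\ge1/2$, for every choice of the coefficients.

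*Step 3: choice of the coefficients.* Let the $\eta_{j,i}$ be independent and uniformly distributed on $[1,2]$. Put
$$Z_j=\{z\in\mathbb R^r:|\langle w_{j,i},z\rangle|<1,\ i=0,\dots,r\}.$$
Every $z\in Z_j$ satisfies $|\langle\omega_j,z\rangle|<2^{-j}/L_j$ and $|\langle e_i,z\rangle|<2^{1-j}$ for all $i$. Thus $|Z_j|\le C2^{-jr}/L_j$.

For distinct $x,y\in\Omega$, let $j\ge j_0$ be the first index with $x-y\notin Z_j$. Either $j=j_0$ or $x-y\in Z_{j-1}$. Therefore $\|x-y\|\le C2^{-j}$, and the pairs $(x,y)$ with a given index $j$ have measure at most $C2^{-jr}/L_j$.

Choose $i$ with $|\langle w_{j,i},x-y\rangle|\ge1$, and let $X=\nabla F(x)-\nabla F(y)$. All terms of $F$ are convex, so (4.4) gives $\langle X,x-y\rangle\ge h_j$. Hence $\|X\|\ge c2^jh_j$.

Moreover, $X=\eta_{j,i}X_1+X_2$, where $X_1$ and $X_2$ do not depend on $\eta_{j,i}$. By (4.4), $\|X_1\|\ge2^jh_j(L_j-1)$. With $\eta^*=-\langle X_1,X_2\rangle/\|X_1\|^2$, the two bounds yield
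$$\|X\|\ge c\,2^jh_j\max\{1,\ L_j|\eta_{j,i}-\eta^*|\}.$$
Integrating first in $\eta_{j,i}$, we obtain
$$\mathbb E\,\|X\|^{-1}\le\frac{C\log L_j}{2^jh_jL_j}.$$

So the expectation of the integral in (4.1) is at most
$$C\sum_j\frac{2^{-jr}}{L_j}\cdot\frac{\log L_j}{2^jh_jL_j}=C\sum_j\frac{\log L_j}{\delta_jL_j^2}<\infty .$$
Thus almost every choice of the coefficients satisfies (4.1). □

Call $b=(b_1,\dots,b_p)\in(\mathbb R^r)^p$ *exceptional for $F$ at $x$* if $F$ is flat at $x$ in some unit direction $v$ and
$$\nabla F(x)\in\operatorname{conv}\{b_1,\dots,b_p\},\qquad\langle b_k-\nabla F(x),v\rangle\ge0\quad(k\in K).\tag{4.6}$$

**Lemma 4.2** *Let $F$ be as in Lemma 4.1. For almost every $b$, there is $q\in\mathbb Q^r$ such that $(b_1-q,\dots,b_p-q)$ is exceptional for $F$ at a point of $\Omega$.*

*Proof* Put $\Xi_v=\nabla F(\Omega(v))+\mathbb Q^r$ and $H_{v,s}=\{\xi:\langle\xi,v\rangle=s\}$. We first show that, for almost every $(v,s)$,
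$$\Xi_v\cap H_{v,s}\ \text{ is dense in }H_{v,s}.\tag{4.7}$$
The set $\{(x,v):x\in\Omega(v)\}$ is Borel. Its continuous images are analytic, so the sets used below are Lebesgue measurable.

By (4.1) and (F3), for almost every $v$ the map $x\mapsto\langle\nabla F(x),v\rangle$ sends Lebesgue measure on $\Omega$ to an absolutely continuous measure. Fix such a $v$ and an open ball $O$. Suppose that
$$Y=\langle O,v\rangle\setminus\langle O\cap\Xi_v,v\rangle$$
has positive measure. Take a density point $\langle\xi,v\rangle$ of $Y$ with $\xi\in O$.

Choose a compact set $\Omega'\subseteq\Omega(v)$ of positive measure, so small that $S=\nabla F(\Omega')$ has diameter less than $\operatorname{dist}(\xi,\partial O)$. By absolute continuity, $\langle S,v\rangle$ has positive measure, and so it has a density point $\langle\xi',v\rangle$ with $\xi'\in S$. For $q\in\mathbb Q^r$ close to $\xi-\xi'$, we have $S+q\subseteq O\cap\Xi_v$, and $\langle S+q,v\rangle$ meets $Y$. This is a contradiction. Letting $O$ run through the rational balls proves (4.7).

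The map sending $r$ affinely independent points to the hyperplane they span is a submersion. So, for almost every $b$, the points $b_k$ are in general position, and every hyperplane spanned by $r$ of them satisfies (4.7) with both orientations.

If $p=r$, take the hyperplane spanned by all the $b_k$. If $p>r$, take the hyperplane of a facet of their convex hull, with inner normal $v$. In both cases, (4.7) provides a point $\nabla F(x)+q$, with $x\in\Omega(v)$ and $q\in\mathbb Q^r$, that lies in this hyperplane and in $\operatorname{conv}\{b_k\}$. Then (4.6) holds for the points $b_k-q$. □

*Proof of Theorem 4.1* Split $\mathbb R^n=\mathbb R^r\times\mathbb R^{n-r}$, and write $a_k=(-b_k,a_k'')$. For any differentiable convex $F$, consider the objectives
$$f_k(x',x'')=F(x')+\tfrac12\|x''\|^2,\qquad k\in K.\tag{4.8}$$
Let $b$ be exceptional for $F$ at $x$, with direction $v$ and $\nabla F(x)=\sum_k\lambda_kb_k$, $\lambda\in\Lambda$. The point $\bar x=(x,-\sum_k\lambda_ka_k'')$ minimizes $\langle\lambda,f^A\rangle$, and (4.6) gives
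$$0\le\Delta_A\big(\bar x+t(v,0),\bar x\big)\le\mathcal R_F(x,tv)\qquad(t>0).$$
So $A$ is degenerate. It remains to find functions with sufficiently many exceptional tuples.

(a) Take $F$ from Lemma 4.1, and let $\mathcal S$ be the set of tuples that are exceptional at a point of $\Omega$. We claim that there is $\xi_0$ such that $\mathcal S\cap O^p$ is non-null for every ball $O$ centered at $\xi_0$.

Otherwise, finitely many open balls $O$ with $\mathcal S\cap O^p$ null cover the compact set $\nabla F(\Omega)$. The convex hull of each tuple in $\mathcal S$ meets this set. So, for some $\epsilon>0$, the tuples in $\mathcal S$ of diameter less than $\epsilon$ form a null set. Their translates by $(q,\dots,q)$, $q\in\mathbb Q^r$, then form a null set too, which contradicts Lemma 4.2.

Using $F-\langle\xi_0,\cdot\rangle$ in (4.8) proves (a).

(b) Take $F$ from Lemma 4.1 again, and enumerate $\mathbb Q^r=\{q_1,q_2,\dots\}$. Choose $c_l>0$ so small that
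$$\Psi(\xi)=\tfrac12\|\xi\|^2+\sum_{l\ge1}c_lF^*(\xi-q_l)$$
converges locally uniformly. As $\Psi$ is strongly convex, $\widetilde F=\Psi^*$ is convex and of class $C^{1,1}$.

Let $\xi=\nabla F(x)+q_l$. Write $\Psi=c_lF^*(\cdot-q_l)+\Psi_l$, where $\Psi_l$ is finite and convex. Take $y\in\partial\Psi_l(\xi)$ and put $\tilde x=c_lx+y$. Then $\tilde x\in\partial\Psi(\xi)$, so $\nabla\widetilde F(\tilde x)=\xi$. By the definition of the conjugate,
$$\widetilde F(\tilde x+c_lz)\le c_l\big(F(x+z)+\langle q_l,x+z\rangle\big)+\Psi_l^*(y),$$
with equality at $z=0$. Hence
$$\mathcal R_{\widetilde F}(\tilde x,c_lz)\le c_l\,\mathcal R_F(x,z).$$

Thus $\widetilde F$ is flat at $\tilde x$ in every direction in which $F$ is flat at $x$. By Lemma 4.2, almost every $b$ is exceptional for $\widetilde F$. Using $\widetilde F$ in (4.8) proves (b). □

**Remark 4.1** In part (a), the direction $(v,0)$ is critical at $\bar x$. The Páles–Zeidan second-order derivatives of all objectives in this direction equal $\langle\nabla^2F(x)v,v\rangle=0$. So the necessary conditions of [2, Theorems 3.1 and 4.1] are violated at a Pareto minimum for a non-null set of perturbations.

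**Remark 4.2** Lemma 4.1 is in the spirit of Whitney's example [16], which shows that Sard's theorem needs smoothness. Randomizing a lacunary series in order to bound an energy integral is a known device; see Hunt [17]. The slow rotation in Step 1 is what allows flatness in every direction to coexist with (4.1).

## 5 Generic Minima of Order Two

Finally, we show that the smoothness in Theorem 4.1(a) cannot be raised to $C^{r,1}$.

**Theorem 5.1** *Suppose that (P) is convex and that all $f_k$ and $g_i$ are of class $C^{r,1}$. Then, for almost every $A$, every weak Pareto minimum of $(P_A)$ at which (ZCQ) holds is a strict local Pareto minimum of order two.*

*Proof* Let $\bar x$ be a weak Pareto minimum of $(P_A)$ that satisfies (ZCQ) and is not strict of order two. Then there are $x_l\in D\setminus\{\bar x\}$ with
$$t_l=\|x_l-\bar x\|\to0,\qquad\Delta_A(x_l,\bar x)<t_l^2/l,\qquad(x_l-\bar x)/t_l\to v.$$
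The unit vector $v$ satisfies $\langle\nabla f_k^A(\bar x),v\rangle\le0$ for $k\in K$ and $\langle\nabla g_i(\bar x),v\rangle\le0$ for $i\in I(\bar x)$.

The point $\bar x$ is supported. By (ZCQ) and Farkas' lemma, there are $\lambda\in\Lambda$ and $\mu_i\ge0$, $i\in I(\bar x)$, such that
$$\mathcal L=\sum_{k\in K}\lambda_kf_k^A+\sum_{i\in I(\bar x)}\mu_ig_i\quad\text{satisfies}\quad\nabla\mathcal L(\bar x)=0.$$
Choose such multipliers with the fewest nonzero entries, and put $J=\{k:\lambda_k>0\}$ and $I'=\{i:\mu_i>0\}$. The vectors
$$(\nabla f_k^A(\bar x),1),\ k\in J,\qquad(\nabla g_i(\bar x),0),\ i\in I',$$
are linearly independent, since moving along a linear dependence would remove a nonzero entry.

The sum $\langle\nabla\mathcal L(\bar x),v\rangle=0$ has only nonpositive terms. So all these vectors lie in $v^\perp\times\mathbb R$. Hence $\#J\le n$, and therefore $\#J\le r$.

We also have $\mathcal L(x_l)-\mathcal L(\bar x)\le t_l^2/l$, so $\langle\nabla^2\mathcal L(\bar x)v,v\rangle\le0$. As $\mathcal L$ is convex, this forces $\nabla^2\mathcal L(\bar x)v=0$.

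Let $M$ be the set of $x\in U$ at which the $g_i$, $i\in I'$, vanish and have linearly independent gradients. It is a $C^r$ manifold of dimension $n-\#I'$ that contains $\bar x$. Fix $k_0\in J$, and define
$$\Theta(x,\lambda',\mu')=-\nabla f_{k_0}(x)-\sum_{k\in J\setminus\{k_0\}}\lambda_k'\big(\nabla f_k(x)+a_k\big)-\sum_{i\in I'}\mu_i'\nabla g_i(x)$$
on $M\times\mathbb R^{\#J-1}\times\mathbb R^{\#I'}$. This map does not depend on $a_{k_0}$. It takes the value $a_{k_0}$ at the point $x=\bar x$, $\lambda_k'=\lambda_k/\lambda_{k_0}$, $\mu_i'=\mu_i/\lambda_{k_0}$. By the preceding two paragraphs, the range of its derivative there is orthogonal to $v$. So $a_{k_0}$ is a critical value of $\Theta$.

The map $\Theta$ is of class $C^{r-1,1}$, and its domain has dimension $n+\#J-1\le n+r-1$. By (F4), its critical values form a null set, whatever the other rows of $A$ are. For fixed $(J,I',k_0)$, the set of matrices $A$ for which $a_{k_0}$ is a critical value is $\sigma$-compact, and so it is null by Fubini's theorem. There are finitely many triples $(J,I',k_0)$, which completes the proof. □

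**Remark 5.1** The use of Sard's theorem on the Karush–Kuhn–Tucker system goes back to Spingarn and Rockafellar [6]. Here the constraints are not perturbed. The number $\#J-1\le r-1$ of free weights determines the smoothness required, and Theorem 4.1(a) shows that this requirement is exact in the Hölder scale.

**Example 5.1** The constraint qualification cannot be omitted, even for $C^\infty$ data. Let $n=3$, $p=2$ and $f_1(x)=f_2(x)=x_3$. Let $D$ be the epigraph of the function $\widetilde F:\mathbb R^2\to\mathbb R$ from the proof of Theorem 4.1(b). Every nonempty closed convex subset of $\mathbb R^n$ is the zero set of a nonnegative convex $C^\infty$ function [20]. So $D=\{g_1\le0\}$ for such a function $g_1$.

For $\|A\|<1$, the objective $f_k^A$ is a positive multiple of $x_3-\langle b_k,(x_1,x_2)\rangle$, where $b_k=-(a_{k1},a_{k2})/(1+a_{k3})$. For almost every such $A$, the pair $(b_1,b_2)$ is exceptional for $\widetilde F$ at some $y\in\mathbb R^2$, with some direction $v$.

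Then $\bar x=(y,\widetilde F(y))$ is a weak Pareto minimum. The feasible points $x(t)=(y+tv,\widetilde F(y+tv))$ satisfy $\|x(t)-\bar x\|\ge t$ and $\Delta_A(x(t),\bar x)\le2\mathcal R_{\widetilde F}(y,tv)$. So $\bar x$ is not even strict of order three. □

## 6 Conclusions

For convex problems with $n,p\ge2$, the critical order of strict Pareto minimality under almost every linear perturbation is $r+1$, where $r=\min\{n,p\}$. Growth $t^{r+1}/\log^\beta(1/t)$ is guaranteed for all such problems exactly when $\beta>1$. Under (ZCQ), order two is guaranteed for $C^{r,1}$ data, and for no lower Hölder class.

We have not decided whether the summability condition (3.1) is necessary for general $\psi$. For nonconvex problems, our results cover only supported local minima.
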